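# Hierarchical Learning Automata Without Estimates: The Exponent log₂3 for Environments with *Large* Numbers of Actions

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Hierarchical Continuous Pursuit Automaton places R actions at the leaves of a binary tree of two-action Learning Automata (LA) and passes reward estimates towards the root. Its authors argued that the design cannot be extended to LA that keep no estimates. We show that such a hierarchy does learn, and we determine its worst-case cost. Each node stores one probability, starts at 1/2, applies a symmetric Lipschitz rule that favors rewards over penalties, and freezes at a threshold bounded away from 1. Suppose that the best action leads by at least Δ. For every such rule, suitable constant learning parameters and thresholds identify this action with probability 1−δ in $O(R^{\log_2 3}\Delta^{-2}\ln(1/\delta))$ iterations. Conversely, suppose that no node drifts away from an action that it already prefers and that is better by at least Δ. Then, for small Δ, every binary tree and every choice of such rules, parameters and thresholds needs $\Omega(R^{\log_2 3-O(1/\ln(1/\Delta))}\Delta^{-2}\ln(1/\delta))$ iterations. The bounds agree up to a constant factor when Δ is polynomially small in R. Thus, the linear, the discretized and the regular nonlinear absolutely expedient schemes share one optimal exponent, log₂3 ≈ 1.585.**

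Keywords: *Learning Automata (LA), Hierarchical LA, LA with many actions, Lower bounds, Convergence time.*

## I. Introduction

A learning automaton repeatedly chooses one of $R$ actions. The Environment rewards action $i$ with an unknown probability $d_i$, independently of the past, and penalizes it otherwise [8]. The *gap* of the Environment is the difference between its two largest reward probabilities. We study how the time needed to find the best action grows with $R$ when the learner is a tree of two-action LA.

**Hierarchical Pursuit LA:** In the Hierarchical Continuous Pursuit Automaton (HCPA) of Yazidi, Zhang, Jiao and Oommen [14], each node pursues the child whose subtree holds the larger reward estimate. A node freezes once one of its probabilities passes a threshold. A discretized version followed in [9]. Remark 1 in Section II-F of [14] asks whether the nodes could instead be fixed-structure LA, linear reward-inaction ($L_{R-I}$) LA, or discretized reward-inaction ($DL_{RI}$) LA [10]. The remark answers informally that they cannot, because each level would have to wait for the level below to converge.

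**Hierarchies without estimates:** Thathachar and Ramakrishnan [13] obtained an ε-optimal hierarchy by coupling the step sizes to the action probabilities at other levels. For uncoupled constant steps, Thathachar and Phansalkar [12] proved local convergence results. Armstrong [2] recently transferred these to hierarchies in which only the root sees the response. We know of no earlier work that determines the optimal growth in $R$ of the convergence time of such uncoupled hierarchies.

**Other related research directions:** For unrestricted algorithms, the worst-case cost of identification has order $R\Delta^{-2}\ln(1/\delta)$ [4, 7]. This linear bound is the best lower bound that we know for our problem. The danger that a learner starves a slower learner beneath it is familiar from Agarwal *et al.* [1], and from the analysis of tree search by Coquelin and Munos [3]. Hou [5] bounds its effect on the regret of trees with adversarial costs, as a function of the horizon.

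**Ideas that we borrow:** Stopping when one action leads by a fixed number of successes is classical in sequential selection; see [11]. Exponential sub- and supermartingales are standard in LA theory [8], and our change of measure is of the kind used in [7].

### A. Problem Statement

Retain the tree and the freezing rule of the HCPA, and remove the estimates. All levels learn from the first iteration, and each node sees only its own choice and the response. How fast can the best such hierarchy be?

### B. Contributions of the Paper

The results concern the *regular* rules and the *progressive* nodes defined in Section II-B, and error probabilities $\delta\le1/10$.

1) For every regular rule, we tune the balanced hierarchy so that it converges correctly within $CR^{\log_2(3-\Delta/2)}\Delta^{-2}\ln(1/\delta)$ iterations whenever the gap is at least $\Delta$ (Theorem 2). The tuning uses $\Delta$ and $\delta$. This covers $L_{R-I}$ and $DL_{RI}$, and the proof also covers a fixed-structure counter.
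2) For small $\Delta$, every binary hierarchy of regular, progressive nodes needs $cR^{\log_23-C/\ln(1/\Delta)}\Delta^{-2}\ln(1/\delta)$ iterations in the worst case (Theorem 6). Each node may have its own rule, parameter and threshold.
3) When also $\Delta\le R^{-\beta}$ for a fixed $\beta>0$, the two bounds match in $R$, $\Delta$ and $\delta$ simultaneously.

### C. Organization of the Paper

Section II defines the hierarchies and our tuning. Section III proves the upper bound, and Section IV the lower bound. Section V concludes.

## II. The Hierarchy Without Estimates

### A. Rationale for Our Solution

This subsection is informal and ignores noise. Let a node choose between its children by a fair coin. It counts the rewards of the child containing the best action minus those of the sibling, and freezes when the count reaches $\pm n$. Call the rewards that a subtree forgoes, relative to the best action, its *loss*. The count then equals the sibling's loss minus the good child's loss.

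Suppose that the good child loses $W$ while it learns. If the sibling is nearly optimal, the count first falls to about $-W$, and so correctness requires $n\ge W$. By the time the count reaches $+n$, the sibling has lost $W+n$. The node as a whole has lost $2W+n\ge3W$. Over $\log_2R$ levels this gives the factor $R^{\log_23}$.

One might hope to do better by shifting probability gradually, or by adding a drift that reinforces the current preference. The lower bound shows that neither helps.

### B. Construction of the Hierarchy

The actions are the leaves of a tree whose internal nodes have two children each. Every internal node has a *rule* $(f_+,f_-)$, a parameter $\lambda>0$ and a threshold $T>1/2$. Both of its action probabilities start at $1/2$. An iteration proceeds as follows.

1) Starting at the root, each node reached samples one of its children. The resulting leaf is offered to the Environment.
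2) Each unfrozen node on this path changes the probability $p$ of the child that it chose to $p+\lambda f_+(p)$ on a reward, or to $p+\lambda f_-(p)$ on a penalty. The other child receives the complement.
3) If either value is now at least $T$, that value is set to 1, the other is set to 0, and the node is *frozen*.

Write $q=1-p$. Suppose that a child of probability $p$ yields a reward with probability $V$, and its sibling with probability $U$. The mean change of $p$ per activation, before rounding, is $\lambda\mu$, where

$$\mu(p;V,U)=p\,[Vf_+(p)+(1-V)f_-(p)]-q\,[Uf_+(q)+(1-U)f_-(q)].$$

Fix $M\ge4$. Throughout, $c$, $C$ and their indexed versions are positive constants that depend only on $M$. The unindexed ones may change from line to line.

- A rule is **regular** if, on $[1/M,1-1/M]$, the functions $f_\pm$ are $M$-Lipschitz, $|f_\pm|\le M$, and $f_+-f_-\ge1/M$. A node is regular if its rule is regular and $T\le1-1/M$.
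- A node is **progressive** (at gap $\Delta$) if $\mu(p;V,U)\ge0$ whenever $1/2\le p<T$ and $V\ge U+\Delta$.
- A hierarchy is **$(\Delta,\delta,N)$-successful** if, in every Environment with gap at least $\Delta$, with probability at least $1-\delta$, all ancestors of the best action have frozen in its favor by iteration $N$.

For a regular rule, define on the real line

$$\varphi(u)=\frac1{(f_+-f_-)\big(\max\{1/M,\min\{u,1-u\}\}\big)},\qquad \Phi(p)=\int_{1/2}^p\varphi(u)\,du.$$

The function $\varphi$ is $C$-Lipschitz with values in $[1/(2M),M]$, and $\Phi(1-p)=-\Phi(p)$. We call $Y=\Phi(p)/\lambda$ the *score* of the node. At $p=1/2$ we have $\varphi\mu=(V-U)/2$. Hence, for some $C_1\ge1$ and all $p\in[1/M,1-1/M]$,

$$\left|\varphi(p)\mu(p;V,U)-\tfrac12(V-U)\right|\le C_1|p-\tfrac12|.\tag{1}$$

### C. The Proposed Solution

Use the balanced tree with $R=2^K$ leaves, and any regular rules. For a sufficiently large $C_2$, put $w_0=C_2\ln(1/\delta)/\Delta$, and for $j\ge1$ put

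$$\varepsilon_j=\frac1{4j^2},\qquad w_j=\Big(3-\frac\Delta2\Big)e^{9\varepsilon_j}w_{j-1},\qquad m_j=\Big(1-\frac\Delta2\Big)(1+4\varepsilon_j)w_{j-1}.$$

A node $j$ levels above the leaves uses

$$T_j=\frac12+\frac{\varepsilon_j\Delta}{4C_1},\qquad \lambda_j=\frac{\Phi(T_j)}{m_j}.\tag{2}$$

It therefore samples almost uniformly, and freezes when $|Y|\ge m_j$. By (1), it is progressive.

### D. Remarks

1) $L_{R-I}$ has $(f_+,f_-)=(1-p,0)$ and $\mu=pq(V-U)$. $DL_{RI}$ has $(f_+,f_-)=(1,0)$ and $\mu=pV-qU$. Both rules are regular, and are progressive for every threshold. Absolutely expedient rules [6] are progressive by definition. The choice $M=100$ admits the threshold 0.99 used in [14].
2) If a node is not progressive, its mean dynamics stalls before the threshold in some two-action Environment with gap at least $\Delta$. For example, the symmetric linear reward-penalty rule is progressive exactly when $T\le1/(2-\Delta)$.

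## III. Proof of Convergence

Let the best action $\alpha$ have reward probability $d$, and let $v_0=\alpha,v_1,\dots,v_K$ be its path to the root. At time $t$, we use the following notation.

- $p_j$ is the probability that $v_j$ chooses $v_{j-1}$, and $q_j=1-p_j$.
- $\pi_j=\prod_{k>j}p_k$ is the probability that $v_j$ is activated.
- $V_j$ is the probability of a reward given that $v_j$ is activated. $U_j$ is the corresponding probability for the child of $v_j$ that lies off the path.
- $x_j=d-V_{j-1}$ and $s_j=d-U_j$ are the shortfalls of the two children.
- $\tau_j\le\infty$ is the freezing time of $v_j$. For $t\le\tau_j$, $Y_j(t)$ is its score, computed before rounding.
- $\nu_j=\varphi(p_j)\mu(p_j;V_{j-1},U_j)$, computed with the rule of $v_j$.

The *loss* below $v_j$ is $L_j(t)=\sum_{u<t}\pi_j(u)(d-V_j(u))$. Suppressing the time arguments, we have $L_0=0$ and

$$L_{j-1}(t)=\sum_{u<t}\pi_jp_jx_j,\qquad L_j(t)=L_{j-1}(t)+\sum_{u<t}\pi_jq_js_j.\tag{3}$$

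### A. The Tracking Property

**Theorem 1:** There is a $c_1>0$ with the following property. Let $v_j$ be regular, $0<\xi\le1$, $\zeta>0$ and $\lambda_j\le c_1\xi$. With probability at least $1-2e^{-c_1\xi\zeta}$, for all finite $t\le\tau_j$,

$$\Big|Y_j(t)-\sum_{u<t}\pi_j\nu_j\Big|\le\zeta+\xi\sum_{u<t}\pi_j.\tag{4}$$

*Proof:* Condition on the past, and let $X$ be the next increment of $Y_j$. Then $|X|\le M^2$ and $EX^2\le M^4\pi_j$. Since $\varphi$ is Lipschitz, $|EX-\pi_j\nu_j|\le C\lambda_j\pi_j\le\xi\pi_j/2$ for small $c_1$. Take $\gamma=\pm\xi/(2M^4)$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives

$$Ee^{\gamma X}\le\exp\big(\gamma\pi_j\nu_j+|\gamma|\xi\pi_j\big).$$

Thus $\exp\big(\gamma Y_j-\gamma\sum\pi_j\nu_j-|\gamma|\xi\sum\pi_j\big)$, stopped at $\tau_j$, is a nonnegative supermartingale starting at 1. The probability that it ever exceeds $e^{|\gamma|\zeta}$ is at most $e^{-|\gamma|\zeta}$. The two signs of $\gamma$ give (4). □

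### B. The Convergence Time of the Proposed Solution

**Theorem 2:** Let $R=2^K\ge2$, $0<\Delta\le1$ and $0<\delta\le1/10$. With any regular rules, the hierarchy tuned by (2) is $(\Delta,\delta,N)$-successful for some

$$N\le C\,R^{\log_2(3-\Delta/2)}\,\Delta^{-2}\ln(1/\delta).$$

*Proof:* Apply Theorem 1 to each $v_j$ with $\xi=\varepsilon_j\Delta/4$ and $\zeta=\varepsilon_jm_j$. We have $m_j\ge(5/2)^{j-1}w_0/2$. A sufficiently large $C_2$ therefore ensures that $\lambda_j\le c_1\xi$, that $\varepsilon_jm_j\ge M^2$, and that (4) fails at level $j$ with probability at most $2\delta^{2j}$. These probabilities sum to at most $\delta$. Assume henceforth that (4) holds at every level.

We prove by induction that $v_j$ never freezes wrongly and that $L_j(\infty)\le w_j$. Suppose that $L_{j-1}(\infty)\le w_{j-1}$, and drop the index $j$. For $t\le\tau$, (1) and (4) give

$$Y(t)\ge-\varepsilon m+\tfrac12\sum_{u<t}\pi\,(s-x-\varepsilon\Delta).\tag{5}$$

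Before freezing, $p$ and $q$ lie between $(1-\varepsilon)/2$ and $(1+\varepsilon)/2$. By (3), it follows that $\frac12\sum_{u<t}\pi x\le w_{j-1}/(1-\varepsilon)$.

Since $s\ge\Delta$ and $x\le1$, we have $s-\varepsilon\Delta\ge\Delta x/2$. Hence

$$Y(t)\ge-\varepsilon m-\frac{(1-\Delta/2)\,w_{j-1}}{1-\varepsilon}>-m,$$

because $(1-\varepsilon)^2(1+4\varepsilon)>1$ for $0<\varepsilon\le1/4$. So the node does not freeze wrongly.

Next, $Y(t)\le m+M^2\le(1+\varepsilon)m$ and $s-\varepsilon\Delta\ge(1-\varepsilon)s$. Substituting both in (5),

$$\sum_{u<t}\pi qs\le\frac{1+\varepsilon}{1-\varepsilon}\Big[(1+2\varepsilon)m+\frac{w_{j-1}}{1-\varepsilon}\Big]\le e^{9\varepsilon}\Big(2-\frac\Delta2\Big)w_{j-1}.$$

After a correct freezing, $q=0$. By (3), $L_j(\infty)\le w_j$, which completes the induction.

As long as some $v_j$ is unfrozen, the highest such node has $\pi_j=1$ and $q_j\ge3/8$. Thus $L_K$ grows by at least $3\Delta/8$ per iteration. This can last for at most $8w_K/(3\Delta)$ iterations. Finally, $w_K\le C(3-\Delta/2)^Kw_0$, since $\sum_j\varepsilon_j<\infty$. □

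The same two proofs apply to the finite-state counter of Section II-A, frozen when its absolute value reaches $m_j$. In that case $Y$ is the count, $p=1/2$ until freezing, the increments are at most 1, and their conditional mean is exactly $\pi(V-U)/2$.

## IV. Proof of the Lower Bound

Fix a $(\Delta,\delta,N)$-successful hierarchy of regular, progressive nodes, with $R\ge4$ and $\delta\le1/10$. We assume throughout this section that $\Delta\le\Delta_0$, for a sufficiently small $\Delta_0=\Delta_0(M)$. Let $\alpha$ be a deepest leaf, so that $K\ge\log_2R\ge2$.

Let $H_k$ be the subtree rooted at $v_k$, run on its own, with $\pi_j$ computed relative to $v_k$. Whenever $\alpha$ is best in $H_k$ with gap at least $\Delta$, the nodes $v_1,\dots,v_k$ all freeze correctly with probability at least $1-\delta$. To see this, give the remaining leaves of the full tree reward probability zero. Observed at its activation times, the subtree is a possibly stopped copy of $H_k$.

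### A. The Test Environments

In a *test Environment*, $\alpha$ has reward probability $d\in\{1/2,3/4\}$. All leaves that branch off the path at $v_j$ have reward probability $d-s_j$, where $s_j\in[\Delta,1/4]$ is a constant.

Consider one node on the path. Put $h(p)=p\,(f_+(p)-f_-(p))\in[M^{-2},2M]$, and let $b_d(p)=\mu(p;d,d)$ be the drift when the two children are tied. The function $b_d$ is $C$-Lipschitz, and

$$\mu=b_d(p)+s\,h(q)-x\,h(p),\qquad b_d(q)=-b_d(p).\tag{6}$$

Progressiveness, applied with $V=d$ and $U=d-\Delta$, gives

$$b_d\ge-2M\Delta\ \text{ on }[\tfrac12,T],\qquad b_d\le2M\Delta\ \text{ on }[1-T,\tfrac12].\tag{7}$$

In particular,

$$\mu\le4M\Delta\quad\text{if }s=\Delta\text{ and }p\le\tfrac12.\tag{8}$$

The change $D$ of $p$ at an activation of an unfrozen node satisfies

$$|D|\le M\lambda,\qquad ED^2\ge c\lambda^2.\tag{9}$$

Indeed, the off-path child is chosen with probability at least $1/M$. Each response then has probability at least $1/4$, and one of $|f_\pm(q)|$ is at least $1/(2M)$. The same holds when all leaves have reward probability $d$.

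Set $a=\Delta^{1/3}$. Let $\theta_j$ be the largest $\theta\le T_j-1/2$ such that $|b_d(p)|\le a$ at $v_j$, for both values of $d$ and all $|p-1/2|\le\theta$. It is positive, since $b_d(1/2)=0$. Define the *capacity* of $v_j$ to be

$$n_j=\Phi(\tfrac12+\theta_j)/\lambda_j.$$

Since $b_{3/4}(p)-b_{1/2}(p)=(h(p)-h(q))/4$, we have $|h(p)-h(q)|\le8a$ on this interval. Also, $\varphi(p)\,h(\min\{p,q\})=\min\{p,q\}$. Thus (6) yields

$$\big|\nu_j-\min\{p_j,q_j\}(s_j-x_j)\big|\le Ca\quad\text{whenever }|Y_j|<n_j.\tag{10}$$

Within its capacity, therefore, every rule responds essentially to the difference between its children. We first show that a node cannot afford to exhaust its capacity in the wrong direction.

### B. The No-Return Property

**Theorem 3:** For each $j\ge1$ there is a value $d^{(j)}\in\{1/2,3/4\}$ such that, when $H_j$ is run in any test Environment with $d=d^{(j)}$ and $s_j=\Delta$,

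$$\Pr\{Y_j\text{ ever reaches }-n_j\text{ or below}\}\le2\delta.$$

Moreover, $n_j\ge c\ln(1/\delta)/\Delta$ and $\lambda_j\le C\Delta$.

*Proof:* Drop the index $j$, and let $s=\Delta$. The node is the root of $H_j$, and so is always activated. All values of $p$ below are taken before rounding.

*Step 1: A ruin estimate.* Let $\kappa=C_3\Delta/\lambda$. For $|z|\le1$ we have $e^{-z}\ge1-z+z^2/3$. If $C_3$ is large and $\Delta_0$ small, (8) and (9) give $|\kappa D|\le1$ and

$$Ee^{-\kappa D}\ge1+c\kappa^2\lambda^2\quad\text{whenever }1-T<p\le\tfrac12.$$

Let $1-T\le A<B\le1/2$. Stopped on leaving $(A,B)$, the process $e^{\kappa(B-p)}$ is a bounded submartingale. Its drift before the exit is bounded away from zero, so the exit occurs almost surely. Its final value is at most 1 at the upper exit, and at most $e^{\kappa(B-A)+1}$ at the lower exit. By optional stopping, from any state with $p\le B-r$, where $0<r\le B-A$,

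$$\Pr\{p\le A\text{ occurs before }p\ge B\}\ge\kappa r\,e^{-\kappa(B-A)-1}.\tag{11}$$

*Step 2: A rarely reached point is many steps away.* Call a test Environment *flat* if all its $s_i$ equal $\Delta$. For $0<\vartheta\le T-1/2$, we claim the following implication in either flat Environment:

$$\Pr\{p\text{ ever falls to }\tfrac12-\vartheta\text{ or below}\}\le2\delta\quad\Longrightarrow\quad\frac\vartheta\lambda\ge\frac{c\ln(1/\delta)}\Delta.\tag{12}$$

Let $r_0=c_2\lambda/\Delta$ and $r=\min\{\vartheta,r_0\}$. Let $\sigma$ be the first time at which $|p-1/2|\ge r$.

Consider first the Environment in which every leaf has reward probability $d$. By (7) and (9), the drift of $(p-1/2)^2$ before $\sigma$ is at least $c\lambda^2-4M\Delta\lambda r\ge c\lambda^2/2$, provided that $c_2$ is small. Hence $E\sigma\le C(c_2/\Delta+M)^2$. By symmetry, the exit is on the lower side with probability $1/2$.

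By the chain rule, the relative entropy of the history up to $\sigma$ in this Environment, with respect to the flat one, is at most $C\Delta^2E\sigma$. This is at most $1/8$ for small $c_2$ and $\Delta_0$. By Pinsker's inequality, the lower exit has probability at least $1/4$ in the flat Environment.

Since $2\delta<1/4$, the hypothesis of (12) forces $\vartheta>r_0$, that is, $\kappa\vartheta>C_3c_2$. Now apply (11) with $A=1/2-\vartheta$, $B=1/2$ and $r=r_0$. It gives $2\delta\ge ce^{-\kappa\vartheta}$, and so $\kappa\vartheta\ge\ln(1/\delta)-C$. The two lower bounds together imply $\kappa\vartheta\ge c\ln(1/\delta)$, which is (12).

The hypothesis of (12) holds for $\vartheta=T-1/2$, because reaching $1-T$ is a wrong freezing. Consequently, $\lambda\le C\Delta$ and $\kappa\ge c$. If $\theta=T-1/2$, the theorem follows with either value of $d$.

*Step 3: The case $\theta<T-1/2$.* Put $z=1/2-\theta$. By the maximality of $\theta$, some value $d=d^{(j)}$ has $|b_d(z)|=a$. By (7), $b_d(z)=-a$. Since $b_d$ is Lipschitz and vanishes at $1/2$, there is an $r=ca$ such that $z+3r<1/2$ and $b_d\le-a/2$ on $[z,z+3r]$. On this interval $\mu\le-a/4$, and so $\exp\big(ap/(4M^2\lambda)\big)$ is a supermartingale there. Also, $M\lambda\le r$ for small $\Delta_0$.

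Once $p\le z$, divide the run into rounds. A round first waits until the node freezes wrongly or $p\ge z+r$. In the latter case $p\le z+2r$, and the round continues until $p\le z$ or $p\ge z+3r$. A new round begins if $p\le z$ and the node is unfrozen.

By (11), each round ends in a wrong freezing with conditional probability at least $P_1=\kappa re^{-\kappa-1}$. By the supermartingale, it ends at $p\ge z+3r$ with conditional probability at most

$$P_2=\exp\big(-ar/(4M^2\lambda)\big)\le\exp(-c\kappa\Delta^{-1/3}).$$

The expected number of rounds is at most $1/P_1$. Hence the probability of ever returning to $z+3r$ is at most $P_2/P_1$. Since $\kappa\ge c$, this ratio is at most $1/2$ for small $\Delta_0$.

Thus, reaching $z$ prevents a correct freezing with conditional probability at least $1/2$. It follows that $z$ is reached with probability at most $2\delta$. Finally, (12) with $\vartheta=\theta$ gives the bound on $n_j$. □

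### C. The Loss at One Level

Set $\varepsilon=\Delta^{1/6}$ and $\zeta=\Delta^{-2/3}$, so that $a=\varepsilon^2$. Let $\mathcal T_j$ be the event that (4) holds at $v_j$ with this $\zeta$ and with $\xi=a$. By Theorems 1 and 3,

$$\Pr(\mathcal T_j)\ge1-2e^{-c_1\Delta^{-1/3}},\qquad\zeta+M^2\le Ca\,n_j,\qquad\lambda_j\zeta\le Ca.\tag{13}$$

Write $L_j^*=L_j(\tau_j)$. Call level $j$ *steep* if $j\ge2$, $s_{j-1}\ge\varepsilon$ and $s_j\le s_{j-1}/(8M^4)$.

**Theorem 4:** Run $H_k$ in a test Environment, and let $1\le j\le k$. The following hold on every outcome in $\mathcal T_j$ for which $v_j$ freezes correctly.

(a) If level $j$ is steep, then $\tau_{j-1}<\tau_j$. If, in addition, $s_j=\Delta$ and $Y_j$ stays above $-n_j$, then $Y_j(\tau_{j-1})\le\zeta-(1-C\varepsilon)L^*_{j-1}$.

(b) If $s_j\ge\varepsilon$, then $L_j^*\ge(1-C\varepsilon)\,n_j$.

(c) If $s_j\ge\varepsilon$ and level $j$ is steep, then $L_j^*\ge3(1-C\varepsilon)\min\{L^*_{j-1},n_j\}$.

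*Proof:* (a) Before $\tau_{j-1}$, we have $x_j\ge q_{j-1}s_{j-1}\ge s_{j-1}/M$. If $v_j$ is also unfrozen and $Y_j<n_j$, then $b_d(p_j)\le a$, by (7) and the definition of $\theta_j$. In this situation (6) gives

$$\mu\le a+2Ms_j-\frac{s_{j-1}}{M^3}\le-\frac{s_{j-1}}{2M^3},$$

and hence $\nu_j\le-\varepsilon/(4M^4)\le-a$. By (4) and induction on $t$,

$$Y_j(t)\le\zeta<n_j\quad\text{for all finite }t\le\min\{\tau_{j-1},\tau_j\}.\tag{14}$$

A correct freezing has $Y_j(\tau_j)\ge n_j$, and so $\tau_{j-1}<\tau_j$. By (13) and (14), $p_j\le1/2+Ca$ before $\tau_{j-1}$. Therefore,

$$\min\{p_j,q_j\}\ge(1-Ca)\,p_j\quad\text{before }\tau_{j-1}.\tag{15}$$

Under the additional hypotheses, (10) applies throughout this period. Since $p_jx_j\ge\varepsilon/M^2$, it gives $\nu_j+a\le-(1-C\varepsilon)p_jx_j$. Substituting this in (4) and using (3) proves (a).

(b) and (c). Let $G=\sum_{u<\tau_j}\pi_jq_js_j$ be the loss of the off-path child. As $s_j\ge\varepsilon$,

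$$a\sum_{u<\tau_j}\pi_j\le M\varepsilon G.$$

Let $t_2\le\tau_j$ be the first time at which $Y_j\ge n_j$. There are two cases.

*Case 1: $Y_j>-n_j$ at all times before $t_2$.* By (4) and (10),

$$n_j\le\zeta+(1+C\varepsilon)G-\sum_{u<t_2}\pi_j\min\{p_j,q_j\}\,x_j.$$

The last sum is nonnegative, and so $G\ge(1-C\varepsilon)n_j$ by (13). If the level is steep, then $t_2>\tau_{j-1}$ by (14). By (15) and (3), the sum is then at least $(1-Ca)L^*_{j-1}$. Hence $G\ge(1-C\varepsilon)(n_j+L^*_{j-1})$.

*Case 2: There is a last time $t_1<t_2$ at which $Y_j\le-n_j$.* Subtract the instances of (4) at $t_2$ and at $t_1+1$, and apply (10) between these times. This gives

$$2n_j-M^2\le Y_j(t_2)-Y_j(t_1+1)\le2\zeta+(1+C\varepsilon)G.$$

Hence $G\ge2(1-C\varepsilon)n_j$.

By (3), $L_j^*\ge G$, and $L_j^*\ge L^*_{j-1}+G$ at a steep level. Both assertions follow in both cases. □

### D. The Tripling Property

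We now combine two constraints. By part (a), a node's capacity must essentially cover the loss of its child. By part (c), a node with that capacity essentially triples the loss.

Let $\ell$ be the largest integer with $\frac14(8M^4)^{-\ell}\ge\varepsilon$. Then $c\ln(1/\Delta)\le\ell\le C\ln(1/\Delta)$.

**Theorem 5:** Let $1\le i<k\le\min\{i+\ell,K\}$, and put $y=3^{k-i}n_i/6$. Then $n_k\ge y$. Moreover, when $H_k$ is run in a suitable test Environment with $s_k=\Delta$, the score $Y_k$ reaches $-y$ or below with probability at least $1/2$.

*Proof:* Let $\eta=1-C_4\varepsilon$, with $C_4$ large compared with the constants in Theorem 4 and (13). For small $\Delta_0$, we have $\eta^{2\ell}\ge1/2$. Define $W_i=\eta n_i$ and $W_j=3\eta^2W_{j-1}$ for $j>i$. Keeping $i$ fixed, we prove by induction on $k$ that

$$n_k\ge\eta W_{k-1}.\tag{16}$$

This is an inequality between design constants, so it may be proved in one Environment and used in another.

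Run $H_k$ in the test Environment with $d=d^{(k)}$ and

$$s_j=\tfrac14\quad(j<i),\qquad s_j=\tfrac14(8M^4)^{-(j-i)}\quad(i\le j<k),\qquad s_k=\Delta.$$

Levels $i+1,\dots,k$ are steep. Consider the event that $v_1,\dots,v_k$ freeze correctly, that $Y_k$ stays above $-n_k$, and that $\mathcal T_i,\dots,\mathcal T_k$ hold. By Theorem 3 and (13), its probability is at least

$$1-3\delta-2(\ell+1)e^{-c_1\Delta^{-1/3}}\ge\tfrac12.$$

On this event, Theorem 4(b) gives $L_i^*\ge W_i$. For $i<j<k$, Theorem 4(c) and the induction hypothesis $n_j\ge\eta W_{j-1}$ give, successively, $L_j^*\ge W_j$. Since $\zeta\le Can_i\le2CaW_{k-1}$, Theorem 4(a) yields

$$-n_k<Y_k(\tau_{k-1})\le-\eta W_{k-1}.$$

This proves (16). Both assertions follow, because $\eta W_{k-1}=\eta^{2(k-i)}3^{k-i-1}n_i\ge y$. □

### E. The Optimality of the Exponent log₂3

**Theorem 6:** For every $M\ge4$ there are $c,C,\Delta_0>0$ with the following property. Let $R\ge4$, $0<\Delta\le\Delta_0$ and $0<\delta\le1/10$. If a binary hierarchy of regular, progressive nodes with $R$ actions is $(\Delta,\delta,N)$-successful, then

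$$N\ge c\,R^{\log_23-C/\ln(1/\Delta)}\,\Delta^{-2}\ln(1/\delta).$$

*Proof:* Choose levels $1=i_0<i_1<\dots<i_J=K$ at most $\ell$ apart, with $J=\lceil(K-1)/\ell\rceil$. Apply Theorem 5 to each consecutive pair. The last application provides a test Environment with $s_K=\Delta$ in which the root's score reaches $-y$ or below with probability at least $1/2$. By Theorem 3,

$$y\ge\frac c\Delta\qquad\text{and}\qquad y\ge3^{K-1}6^{-J}n_1\ge c\,\big(3\cdot6^{-1/\ell}\big)^K\,\frac{\ln(1/\delta)}\Delta.\tag{17}$$

Condition on the history up to the first time at which $Y_K\le-y$. To succeed, the root must then bring its score back to 0 within $N$ further iterations. While the score is negative, its mean increment is at most $C_5\Delta$, by (8) and $\lambda_K\le C\Delta$. Its increments are bounded by $M^2$.

Suppose that $N\le c_3y/\Delta$, where $c_3\le1/(2C_5)$. A return then requires the martingale part of the score to rise by $y/2$ within $N$ steps. By Kolmogorov's inequality, this has probability at most

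$$\frac{4M^4N}{y^2}\le\frac{4M^4c_3}{y\Delta}\le\frac12$$

for small $c_3$. The hierarchy would fail with probability at least $1/4>\delta$, which is a contradiction.

Hence $N>c_3y/\Delta$. The theorem follows from (17), since $K\ge\log_2R$ and $\ell\ge\max\{2,c\ln(1/\Delta)\}$. □

**Corollary:** Fix $M$ and $\beta>0$. Let $R=2^K\ge4$, $\Delta\le\min\{\Delta_0,R^{-\beta}\}$ and $\delta\le1/10$. The least $N$ for which some binary hierarchy of regular, progressive nodes is $(\Delta,\delta,N)$-successful is

$$\Theta\big(R^{\log_23}\,\Delta^{-2}\ln(1/\delta)\big),$$

and every regular rule attains this order.

*Proof:* Combine Theorems 2 and 6, and note that $R^{-C/\ln(1/\Delta)}\ge e^{-C/\beta}$. □

### F. Discussions

**The role of the tree:** The absence of estimates does not by itself force the exponent $\log_23$. Consider the flat $R$-action $L_{R-I}$ scheme without freezing. Let $p$ be its probability of choosing the best action, and put $\gamma=\log_2(2/\delta)$ and $\lambda=c\Delta/(\gamma R)$. Its increments satisfy $|D|\le\lambda$, $ED\ge\lambda pq\Delta$ and $ED^2\le\lambda^2pq$. While $1/(2R)<p<0.99$, Taylor's theorem gives

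$$E(1+D/p)^{-\gamma}\le1-\gamma\lambda q\Delta+C\gamma^2\lambda^2q/p\le1-\gamma\lambda\Delta/200.$$

Hence $p$ leaves this interval downwards with probability at most $2^{-\gamma}$. It remains inside for $\lceil200\ln(2R)/(\lambda\Delta)\rceil$ iterations with probability at most $2^{-\gamma}$. With probability at least $1-\delta$, it therefore reaches 0.99 in $O(R\ln R\cdot\Delta^{-2}\ln(1/\delta))$ iterations. In the worst case, every hierarchy covered by the Corollary is polynomially slower than this.

**Machine accuracy:** One motivation in [14] was to avoid very small numbers. Without estimates, they reappear as step sizes. Theorem 5 and (17) show that, under the hypotheses of Theorem 6, the root must use

$$\lambda_K\le C/n_K\le C\Delta\,R^{-\log_23+C/\ln(1/\Delta)}.$$

**The scope of the lower bound:** Some correction to the exponent is necessary for fixed $\Delta$, since Theorem 2 achieves $\log_2(3-\Delta/2)$. The bound is a worst case over Environments, for a fixed assignment of actions to leaves. It does not apply to nodes that keep estimates or clocks, and in particular it does not apply to the HCPA itself.

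## V. Conclusions

A binary hierarchy of two-action LA can identify the best action without estimates, and without any node being told that another has converged. For regular, progressive nodes and polynomially small gaps, the optimal worst-case cost of doing so has order $R^{\log_23}\Delta^{-2}\ln(1/\delta)$. Every regular rule attains this order when it samples almost uniformly and freezes near $1/2$. Within this class, no nonlinear rule, discretization or reshaping of the binary tree improves upon it.

The exact exponent for a fixed gap remains open, as do the exponents for nodes with more than two children and for a random assignment of actions to leaves.
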